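# ERGODIC CONTROL IN HILBERT SPACE: A SHARP LIPSCHITZ THRESHOLD FOR OPTIMAL STATIONARY SOLUTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Ergodic control is studied for semilinear stochastic evolution equations whose linear part generates an exponentially stable contraction semigroup. An essential resolvent bound $\gamma\in(0,\infty]$ is attached to the semigroup. Suppose the noise is additive, the drift has Lipschitz constant below $\gamma$ and the optimal cost is finite. Then either a coercive cost or a Lyapunov function yields an optimal stationary solution with a relaxed Markov control. Above $\gamma$ this fails for every injective trace class noise covariance, even when both hypotheses hold, and an uncontrolled equation need not have an invariant measure. For self-adjoint generators the threshold is also found for multiplicative noise. Below the threshold, and for superquadratic costs, the dual linear program is exact when quadratic forms are added to the cylindrical test functions. Without them it can have a gap.

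*AMS subject classifications.* Primary 93E20; secondary 60H15, 47D06.

*Key words and phrases.* Stochastic evolution equations, ergodic control, occupation measures, invariant measures, infinite-dimensional linear programming.

## 1. Introduction.

### 1.1. *An overview.*

Bhatt and Borkar (1996) recast ergodic control on a Polish space as a linear program over occupation measures. For controlled nonlinear filters they obtained an optimal stationary solution from either a coercive cost or a Lyapunov function (their Conditions 4 and 5). In a Hilbert space these hypotheses give only boundedness, whereas the argument needs tightness. Their third open problem asks for good conditions under which the existence theory extends to Hilbert space-valued diffusions and stochastic evolutions.

We give such a condition for the existence of optimal stationary solutions, and construct examples showing that it is sharp. The equation is

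$$dX=[-LX+F(X,u)]\,dt+\sigma(X)\,dW, \tag{1.1}$$

where $-L$ generates an exponentially stable contraction semigroup $S(\cdot)$. Define $\gamma=\gamma(L)\in(0,\infty]$ by

$$\gamma^{-1}=\inf_P\ \sup_{\omega\in\mathbb R}\|(i\omega+L)^{-1}(I-P)\|,$$

where $P$ ranges over the orthogonal projections of finite rank. The results are as follows.

1. Let $\sigma$ be constant and let $F$ have Lipschitz constant less than $\gamma$. If the optimal cost is finite, either of the two classical hypotheses yields an optimal stationary solution (Theorem 3.1).
2. For every $\ell>\gamma$ there is a smooth uncontrolled drift with Lipschitz constant less than $\ell$ and the following property. For *every* injective trace class noise covariance, the equation has a Lyapunov function but no invariant measure. In a controlled version with coercive cost, every stationary solution costs at least $1/16$, while the optimal cost can be made arbitrarily small (Theorem 5.1).
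3. Let $L$ be self-adjoint, let $\lambda$ be the bottom of its essential spectrum, and let $F$ and $\sigma$ have Lipschitz constants $\ell$ and $s$. The threshold is then $2\ell+s^2=2\lambda$, and the counterexamples have bounded $F$ and $\sigma$ (Example 3 and Theorem 5.2).
4. Below the threshold, for superquadratic costs, the dual program is exact over cylindrical functions together with quadratic forms (Theorem 4.1). Cylindrical functions alone can leave a gap even for the heat equation.

We make no claim at the threshold itself. Nor do we address whether the optimal state process can be taken to be Markov.

The closest earlier results concern invariant measures. Da Prato, Gątarek and Zabczyk (1992) showed that boundedness in probability produces one if $S(t)$ is compact for $t>0$. Vrkoč (1993) gave a noiseless equation in a Hilbert space with bounded solutions and no invariant measure. Compactness can be relaxed at the price of restricting the coefficients. Bierkens, van Gaans and Verduyn Lunel (2009) treat compact perturbations of eventually compact semigroups, and Brzeźniak, Ondreját and Seidler (2016) use the weak topology. For general Lipschitz drifts, Corollary 5.1 shows that compactness is necessary within our class of semigroups, and $\gamma$ measures how much survives without it.

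Ergodic control in infinite dimensions has been treated through Hamilton–Jacobi–Bellman equations and backward equations, under dissipativity or smoothing assumptions. See Goldys and Maslowski (1999), Fuhrman, Hu and Tessitore (2009), Debussche, Hu and Tessitore (2011) and Cosso, Guatteri and Tessitore (2019). Those papers also construct value functions, which we do not. Rosa and Temam (2020) prove duality with cylindrical functions for deterministic equations, with the dual inequality imposed on a compact set.

Several tools below are borrowed. The number $\gamma$ is the stability radius of Hinrichsen and Pritchard (1986), taken modulo finite rank. Lemma 2.2 is the available storage of Willems (1972). Lemma 2.3 starts from the quasicentral approximate units of Arveson (1977).

Section 2 passes from boundedness to tightness. Sections 3 and 4 treat existence and duality. Section 5 contains the counterexamples, and Section 6 lists what remains open.

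### 1.2. *Notation.*

$H$ is an infinite-dimensional separable real Hilbert space and $U$ is a compact metric space. $W$ is a cylindrical Wiener process on a separable Hilbert space $H_0$. The space of Hilbert–Schmidt operators from $H_0$ to $H$ is $L_2$, and norms of such operators are Hilbert–Schmidt norms. $C_U$ is the usual compact metrizable space of measurable maps $[0,\infty)\to\mathscr P(U)$. For $\pi\in\mathscr P(U)$ we write $g(x,\pi)=\int g(x,u)\,\pi(du)$.

All projections are orthogonal, and $\{P_m\}$ is a sequence of finite rank projections increasing to $I$. We fix a sequence $\{\varphi_i\}$ that is dense in $\mathscr D(L^*)$ for the graph norm. A function on $H$ is *regular* if it is $C^2$ and, with its first two derivatives, is uniformly continuous on bounded sets.

### 1.3. *Problem framework.*

The following assumptions hold throughout.

- $\|S(t)\|\le1$, and $\|S(t)\|\to0$ as $t\to\infty$.
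- $\sigma:H\to L_2$ is Lipschitz.
- $F:H\times U\to H$ is Lipschitz in $x$ uniformly in $u$, and continuous in $u$. If $S(t)$ is compact for all $t>0$, weak continuity in $u$ is enough.
- The running cost $k:H\times U\to[0,\infty)$ is continuous.

DEFINITION 1.1. A *solution* is a progressive $H\times\mathscr P(U)$-valued pair $(X,\pi)$, on some filtered space carrying $W$, such that $X$ is continuous and, for $\varphi\in\mathscr D(L^*)$,

$$d\langle X,\varphi\rangle=[-\langle X,L^*\varphi\rangle+\langle F(X,\pi),\varphi\rangle]\,dt+\langle\varphi,\sigma(X)\,dW\rangle. \tag{1.2}$$

It is *stationary* if its law on $C([0,\infty);H)\times C_U$ is shift invariant.

Equation (1.2) is equivalent to the mild formulation of (1.1). Mild solutions have continuous versions and satisfy

$$\mathbb E\Big[\sup_{r\le\tau}\|X(t+r)\|^4\,\Big|\,\mathscr F_t\Big]\le C_\tau(1+\|X(t)\|^4). \tag{1.3}$$

See Chapters 6 and 7 of Da Prato and Zabczyk (1992).

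The occupation measure of a solution on $[0,t]$ is given by

$$\int g\,d\mu_t=t^{-1}\,\mathbb E\int_0^t g(X(r),\pi_r)\,dr.$$

For a stationary solution it does not depend on $t$. Let $\Gamma$ be the set of occupation measures of stationary solutions, and put

$$\beta=\inf_{\mu\in\Gamma}\int k\,d\mu,\qquad \beta_*=\inf_{\text{all solutions}}\ \liminf_{t\to\infty}\int k\,d\mu_t.$$

Thus $\beta_*\le\beta$. For regular $f$ and $x\in\mathscr D(L)$ let

$$Af(x,u)=\langle-Lx+F(x,u),Df(x)\rangle+\tfrac12\operatorname{tr}[\sigma(x)^*D^2f(x)\sigma(x)].$$

The first two conditions below are the Hilbert space forms of Conditions 4 and 5 of Bhatt and Borkar (1996). The third is the additional one.

CONDITION 1. $\inf_u k(x,u)\to\infty$ as $\|x\|\to\infty$.

CONDITION 2. There are a regular $w\ge0$ and a continuous $\chi\ge0$, both tending to infinity at infinity, such that $Aw\le C-\chi(\|x\|)$ on $\mathscr D(L)\times U$ for some constant $C$.

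CONDITION 3. There are a finite rank projection $P$ and constants $a,b>0$, $0\le\theta<1$ with the following properties.

(i) Whenever $Px=Py$ and $u\in U$,
$$a\|(I-P)(F(x,u)-F(y,u))\|^2+b\|(I-P)(\sigma(x)-\sigma(y))\|^2\le\theta\|x-y\|^2.$$

(ii) Every mild solution of $z'=-Lz+f$ with $z(0)\in\ker P$ and $f\in L^2(0,\infty;\ker P)$ satisfies
$$\int_0^\infty\|z\|^2dt\le a\int_0^\infty\|f\|^2dt+b\|z(0)\|^2.$$

### 1.4. *Examples.*

Let $\ell$ and $s$ be the Lipschitz constants of $F$ and $\sigma$. Condition 3 holds in each of the following cases.

EXAMPLE 1. *$S(t)$ is compact for all $t>0$.* This includes Example 3 of Bhatt and Borkar (1996). Here $t\mapsto\|S(t)(I-P_m)\|$ tends to zero in $L^1$ and in $L^2$. So $a$ and $b$ can be taken arbitrarily small, and $\gamma=\infty$.

EXAMPLE 2. *$\sigma$ is constant and $\ell<\gamma$.* Choose $P$ such that $\kappa=\sup_\omega\|(i\omega+L)^{-1}(I-P)\|$ satisfies $\kappa\ell<1$. By Plancherel's theorem, (ii) holds for every $a>\kappa^2$ and a suitable $b$.

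For instance, if $L-\alpha I$ is skew-adjoint with $\alpha>0$, as for a damped Schrödinger equation, then $\gamma=\alpha$. For another instance, let $L=d/d\xi$ on $L^2(0,1)$ with zero boundary value at $0$. Then $(i\omega+L)^{-1}$ is the Volterra operator, of norm $2/\pi$, conjugated by $e^{i\omega\xi}$. Its norming vectors tend weakly to zero as $\omega\to\infty$. Hence $\gamma=\pi/2$, although $S(1)=0$.

EXAMPLE 3. *$L$ is self-adjoint, $\lambda$ is the bottom of its essential spectrum, and $2\ell+s^2<2\lambda$.* Choose $\lambda'<\lambda$ and $c>\ell$ with $\ell+c+s^2<2\lambda'$. Let $P$ be the spectral projection of $[0,\lambda')$. In (ii) we have
$$\frac{d}{dt}\|z\|^2\le-(2\lambda'-c)\|z\|^2+c^{-1}\|f\|^2.$$
So $b=(2\lambda'-c)^{-1}$ and $a=b/c$ will do, and $a\ell^2+bs^2<1$.

EXAMPLE 4. Consider $dX=m(X,u)\,dt+\sigma(X)\,dW$, as in Example 2 of Bhatt and Borkar (1996), with $m$ continuous and $K$-Lipschitz in $x$. *Suppose that, for some $c>0$ and some finite rank $P$,*
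$$2\langle m(x,u)-m(y,u),x-y\rangle+\|\sigma(x)-\sigma(y)\|^2\le-c\|x-y\|^2\quad\text{whenever }Px=Py.$$
Take $L=\lambda I$ and $F=m+\lambda x$ with $\lambda$ large. Then $a=\lambda^{-2}$, $b=\lambda^{-1}$ and $\theta=1-c/\lambda+K^2/\lambda^2$ will do. Thus dissipativity is needed only along a subspace of finite codimension.

## 2. Tightness of occupation measures.

### 2.1. *Preliminary lemmas.*

Write $Y_m=m(m+L)^{-1}$. These operators are contractions, and $Y_m\to I$, $Y_m^*\to I$ strongly.

LEMMA 2.1. *Let $f$ be regular, let $h$ be continuous on $H\times U$, and suppose $Af\le h$ on $\mathscr D(L)\times U$. Then every solution satisfies*
$$f(X(t))-f(X(0))\le\int_0^t h(X,\pi)\,dr+\int_0^t\langle Df(X),\sigma(X)\,dW\rangle.$$

PROOF. The process $X^m=Y_mX$ takes values in $\mathscr D(L)$ and satisfies, in the strong sense,
$$dX^m=[-LX^m+Y_mF(X,\pi)]\,dt+Y_m\sigma(X)\,dW.$$
Also $X^m\to X$ uniformly on bounded intervals. By Itô's formula, the drift of $f(X^m)$ is $Af(X^m,\pi)$ plus terms that do not involve $L$ and tend to zero boundedly along each path. Bound $Af$ by $h$ and let $m\to\infty$. □

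LEMMA 2.2. *Assume Condition 3(ii) and let $a'>a$. There is a bounded self-adjoint operator $\Pi\ge0$ such that $\langle\Pi x,x\rangle\le b\|x\|^2$ on $\ker P$ and*
$$2\langle\Pi x,-Lx+f\rangle\le a'\|f\|^2-\|x\|^2,\qquad x\in\mathscr D(L),\ f\in\ker P.$$

PROOF. For $x\in H$ and $f\in L^2(0,\infty;\ker P)$, write the solution of $z'=-Lz+f$, $z(0)=x$, as $z=Ox+Kf$. The operators $O$ and $K$ are bounded into $L^2(0,\infty;H)$, and $\|K\|^2\le a$. Hence
$$q(x)=\sup_f\,[\|Ox+Kf\|^2-a'\|f\|^2]=\|Ox\|^2+\langle(a'-K^*K)^{-1}K^*Ox,K^*Ox\rangle$$
is a bounded nonnegative quadratic form $\langle\Pi x,x\rangle$. By (ii), $q(x)\le b\|x\|^2$ on $\ker P$.

Now use a constant input $f$ on $[0,t]$ and an optimal input afterwards. This gives
$$q(x)\ge\int_0^t(\|z\|^2-a'\|f\|^2)\,dr+q(z(t)).$$
For $x\in\mathscr D(L)$, differentiate at $t=0$. □

The projections $I-P_m$ need not come close to commuting with $L$. The next lemma provides a substitute. The bound $1+4/n$ on its norm is what preserves the sharp constant.

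LEMMA 2.3. *There are bounded operators $T_n$, preserving $\mathscr D(L)$, such that $I-T_n$ has finite rank, $T_n\to0$ and $T_n^*\to0$ strongly, and*
$$\|T_n\|\le1+4/n,\qquad \|LT_nx-T_nLx\|\le\|x\|/n\quad(x\in\mathscr D(L)).$$

PROOF. Fix $m$. As $j\to\infty$, the finite rank operators $Y_mP_j-P_jY_m$ tend to zero weakly in the Banach space of compact operators. By Mazur's theorem, some convex combination $C_m$ of $\{P_j:j\ge m\}$ satisfies $\|Y_mC_m-C_mY_m\|\le m^{-2}$.

Put $J_m=Y_mC_mY_m$ and $B_m=I-J_m$. Then $J_m$ has finite rank and range in $\mathscr D(L)$. Moreover $\|B_m\|\le2$, and $B_m,B_m^*\to0$ strongly. Since $LY_m=m(I-Y_m)$, on $\mathscr D(L)$ we have
$$LJ_m-J_mL=m(C_mY_m-Y_mC_m),$$
which has norm at most $1/m$.

Given $n$, choose successively indices $n\le m_1<\dots<m_n$ and finite rank projections $0=E_0\le E_1\le\dots\le E_n$ with
$$\|B_{m_i}E_{i-1}\|\le1/n,\qquad\|E_{i-1}B_{m_i}\|\le1/n,\qquad J_{m_i}=E_iJ_{m_i}E_i.$$
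Let $D_i=E_i-E_{i-1}$. Then $B_{m_i}$ is within $2/n$ of
$$(I-E_{i-1})B_{m_i}(I-E_{i-1})=(I-E_i)+D_iB_{m_i}D_i.$$
The $D_i$ are mutually orthogonal, so $\|\sum_iD_iB_{m_i}D_i\|\le2$. Therefore $T_n=n^{-1}\sum_iB_{m_i}$ has all the stated properties. □

### 2.2. *The tail estimate.*

Assume Condition 3 in this subsection, and take $P_1=P$.

LEMMA 2.4. *There are quadratic forms $w_n$, with $0\le w_n\le C_0\|x\|^2$ for a constant $C_0$, and continuous functions $h_n$ of at most quadratic growth, such that:*

(a) *$Aw_n\le-h_n$ on $\mathscr D(L)\times U$;*

(b) *if $\nu_j$ are subprobability measures on $H\times U$ under which $\|x\|^2$ is uniformly integrable, then*
$$(1-\theta)\lim_{m}\limsup_j\int\|x-P_mx\|^2d\nu_j\le\sup_n\limsup_j\int h_n\,d\nu_j.$$

*Here $\theta<1$ may be slightly larger than in Condition 3.*

PROOF. Increase $a$ and $\theta$ slightly, so that the conclusion of Lemma 2.2 holds with $a$ in place of $a'$. Put $P'=I-P$ and
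$$w_n(x)=\langle\Pi T_nx,T_nx\rangle,\qquad G(x,u)=(\sqrt a\,P'F(x,u),\ \sqrt b\,P'\sigma(x))\in H\oplus L_2.$$
Since $P$ has finite rank, $\|T_n-P'T_nP'\|\to0$. In $Aw_n$, replace $T_nLx$ by $LT_nx$, $T_nF$ by $P'T_nP'F$, and $T_n\sigma$ by $P'T_nP'\sigma$. The error is at most $\varepsilon_n(1+\|x\|^2)$, where $\varepsilon_n\to0$. Lemma 2.2 then gives (a) with
$$h_n=\|T_nx\|^2-\|T_nG(x,u)\|^2-\varepsilon_n(1+\|x\|^2). \tag{2.1}$$

If $S(t)$ is compact for $t>0$, use instead $\Pi=\int_0^\infty S(t)^*S(t)\,dt$. This operator is compact and satisfies $2\langle\Pi x,Lx\rangle=\|x\|^2$. Thus $\|\Pi T_n\|\to0$, and (a) holds with $G=0$ in (2.1). In both cases $G$ is norm continuous.

For (b), let $e$ be the double limit on its left side and let $|\cdot|_j$ be the norm of $L^2(\nu_j)$. As $I-T_n$ has finite rank, $\|(I-P_m)(I-T_n)\|\to0$ when $m\to\infty$. Hence
$$e\le\limsup_j|T_nx|_j^2\qquad\text{for every }n. \tag{2.2}$$
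By Condition 3(i),
$$|T_nG|_j\le\|T_n\|\sqrt\theta\,|x-P_mx|_j+|T_nG(P_mx,u)|_j.$$
For fixed $m$ the last term tends to zero as $n\to\infty$, uniformly in $j$. Indeed, $T_n\to0$ uniformly on the compact set $\{G(P_mx,u):\|x\|\le R,\ u\in U\}$, and uniform integrability controls the region $\|x\|>R$. Consequently
$$\limsup_n\limsup_j|T_nG|_j^2\le\theta e.$$
Together with (2.1) and (2.2), this proves (b). □

The next theorem needs no moment assumption.

THEOREM 2.1. *Assume Condition 3. Let $\mu^j$ be the occupation measure of a solution $(X^j,\pi^j)$ on $[0,t_j]$, where $t_j\to\infty$. If*
$$\lim_{R\to\infty}\limsup_j\mu^j(\|x\|>R)=0, \tag{2.3}$$
*then $\{\mu^j\}$ is tight.*

PROOF. Fix $R,\tau>0$ and define $\nu_j$ by
$$\int g\,d\nu_j=\frac1{t_j}\int_0^{t_j}\mathbb E\Big[I_{\{\|X^j(t)\|\le R\}}\frac1\tau\int_t^{t+\tau}g(X^j,\pi^j)\,dr\Big]dt.$$
By (1.3), these measures have bounded fourth moments. Apply Lemma 2.1 to $w_n$ on $[t,t+\tau]$. On the event $\{\|X^j(t)\|\le R\}$ the stochastic integral has mean zero, again by (1.3). Since $w_n\ge0$, we get $\int h_n\,d\nu_j\le C_0R^2/\tau$ for all $n$ and $j$.

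For every Borel set $B$,
$$\mu^j(B)\le\nu_j(B)+\mu^j(\|x\|>R)+\tau/t_j.$$
Lemma 2.4 and Chebyshev's inequality therefore give, for $\eta>0$,
$$\lim_m\limsup_j\mu^j(\|x-P_mx\|>\eta)\le\frac{C_0R^2}{(1-\theta)\tau\eta^2}+\limsup_j\mu^j(\|x\|>R).$$
Let $\tau\to\infty$ and then $R\to\infty$. The left side must be zero. With (2.3), this is the usual criterion for tightness in a Hilbert space. □

## 3. Existence of optimal controls.

Once tightness is available, the argument follows Section 3.1 of Bhatt and Borkar (1996). We work on path space because the coefficients need not be integrable under the limiting measure.

LEMMA 3.1. *Let $(X^j,\pi^j)$ be solutions such that $\{X^j(t)\}_j$ is tight for each $t$. Along a subsequence, they can be realized on one probability space together with a solution $(X,\pi)$, so that $\pi^j\to\pi$ a.s. in $C_U$ and $X^j(t)\to X(t)$ in probability for each $t$.*

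PROOF. By (1.3), the variables $\sup_{t\le N}\|X^j(t)\|$ are tight for each integer $N$. By (1.2), each sequence $\{\langle X^j,\varphi_i\rangle\}_j$ is then tight in $C[0,\infty)$. By Skorokhod's theorem we may assume that, along a subsequence, these suprema, these processes, the controls and the coordinates of $W^j$ all converge a.s.

It follows that $X^j(t)$ converges weakly for all $t$, to a weakly continuous process $X(t)$. Tightness of $\{X^j(t)\}$ gives $\sup_j\mathbb P(\|X^j(t)-P_mX^j(t)\|>\eta)\to0$ as $m\to\infty$. So the convergence holds in norm, in probability. Hence also $\int_0^N\|X^j-X\|^2dt\to0$ in probability.

Independence of future Wiener increments from the past of $(X^j,\pi^j,W^j)$ passes to the limit. So does each term of (1.2); for the stochastic integral, see Lemma 2.1 of Debussche, Glatt-Holtz and Temam (2011). Thus $X$ is a mild solution and is norm continuous. □

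LEMMA 3.2. *Under the hypotheses of Theorem 2.1, a subsequence of $\{\mu^j\}$ converges to an element of $\Gamma$.*

PROOF. Shift $(X^j,\pi^j)$ by an independent time, uniform on $[0,t_j]$. The result is a solution. Its state at time $t$ has a law within $t/t_j$, in total variation, of the first marginal of $\mu^j$. So Lemma 3.1 applies, by Theorem 2.1.

A further shift by $t$ changes the law of the whole path by at most $t/t_j$. Hence the limit is stationary. The occupation measure of the shifted solution on $[0,1]$ is within $1/t_j$ of $\mu^j$, and it converges to that of the limit. □

LEMMA 3.3. *Every $\mu(dx,du)=\mu_1(dx)v(x,du)$ in $\Gamma$ is the occupation measure of a stationary solution with $\pi_t=v(X(t))$.*

PROOF. Let $(X,\pi)$ be stationary with occupation measure $\mu$. For $g\in C_b(H\times U)$ put $\bar g(x)=g(x,v(x))$ and $D_r=g(X(r),\pi_r)-\bar g(X(r))$. We first show that
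$$\mathbb E\Big[\delta^{-1}\int_0^\delta D_r\,dr\,\Big|\,X(0)\Big]\to0\quad\text{in }L^1\text{ as }\delta\downarrow0. \tag{3.1}$$
By Lebesgue's differentiation theorem and stationarity, $\delta^{-1}\int_0^\delta g(X,\pi)\,dr$ has an a.s. limit. Testing against bounded continuous functions of $X(0)$ shows that the conditional mean of this limit is $\bar g(X(0))$. Also $\bar g(X(r))\to\bar g(X(0))$ in $L^1$ by Lusin's theorem, since every $X(r)$ has law $\mu_1$. This proves (3.1).

Build a solution $(X^\delta,\pi^\delta)$ with initial law $\mu_1$ as follows. On each interval $[i\delta,(i+1)\delta]$, run a fresh copy of the original solution conditioned to start at $X^\delta(i\delta)$. Each piece has the law of the original solution on $[0,\delta]$.

Define $D^\delta$ in the same way as $D$. Up to $O(\delta)$, the integral $\int_0^tD^\delta_r\,dr$ is a sum of $O(1/\delta)$ martingale differences of size $O(\delta)$, plus conditional means. The latter have total $L^1$ norm $o(1)$ by (3.1). So the integral tends to zero in $L^1$.

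A uniform random shift in $[0,\delta]$ makes these solutions stationary, with occupation measure $\mu$. Take a limit by Lemma 3.1. All the states have law $\mu_1$, so Lusin's theorem allows passage to the limit in $\bar g$. For the limiting solution, $\int_0^tD_r\,dr=0$ a.s. for all $t$ and $g$. Hence its control equals $v(X(t))$ for a.a. $t$. □

THEOREM 3.1. *Assume Condition 3, either Condition 1 or Condition 2, and $\beta_*<\infty$. Then $\beta=\beta_*$, and this value is attained by a stationary solution with a relaxed Markov control $\pi_t=v(X(t))$.*

PROOF. Choose solutions $(X^j,\pi^j)$ whose lower limiting costs tend to $\beta_*$. Then choose $t_j\to\infty$ with $\int k\,d\mu^j\to\beta_*$. Each $t_j$ may be taken as large as we wish. Under Condition 1, (2.3) follows at once.

Under Condition 2, choose $R_j$ with $\mathbb P(w(X^j(0))>R_j)\le1/j$ and take $t_j\ge R_j$. Lemma 2.1 and localization give
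$$t_j^{-1}\,\mathbb E\Big[I_{\{w(X^j(0))\le R_j\}}\int_0^{t_j}\chi(\|X^j\|)\,dt\Big]\le C+1,$$
so (2.3) holds again.

By Lemma 3.2 there is a limit point $\mu\in\Gamma$, and lower semicontinuity gives $\int k\,d\mu\le\beta_*$. Now apply Lemma 3.3. □

When $U$ is a single point, Lemma 3.2 has the following consequence.

COROLLARY 3.1. *An uncontrolled equation satisfying Condition 3 has an invariant probability measure as soon as one of its solutions is bounded in probability on $[0,\infty)$.*

## 4. The dual optimization problem.

### 4.1. *Cylindrical test functions.*

Let $\mathscr C$ be the span of the constants and the functions $f_0(\langle x,\varphi_1\rangle,\dots,\langle x,\varphi_m\rangle)$, with $m\ge1$ and $f_0\in C_c^\infty(\mathbb R^m)$. Put $\psi(x)=1+\|x\|^2$. For $f\in\mathscr C$, $Af$ extends continuously to $H\times U$ and $Af/\psi$ is bounded.

This class is too small for duality. Take $H=\ell^2$, $Le_i=i^2e_i$, $F=0$ and $\sigma=\varepsilon L^{-1}$, with no control. Let $k(x)=(\|x\|^2-1)^2$, and let $Z$ have the invariant Gaussian law. Then $\beta=\mathbb Ek(Z)\to1$ as $\varepsilon\to0$.

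Suppose $Af+k\ge c$ for a cylindrical $f$. The function $Af$ depends on finitely many linear functionals. Choose a unit vector $e$ annihilated by all of them. Then $\mathbb EAf(Z+e)=\mathbb EAf(Z)=0$, so
$$c\le\mathbb Ek(Z+e)\le\mathbb E(\|Z\|^2+2\|Z\|)^2\to0.$$

REMARK. Here $\Gamma$ is a single point, so the compactness hypothesis of Theorem 4.2 of Bhatt and Borkar (1996) holds. That theorem therefore fails for the cylindrical domain of their Example 3. Its proof checks closedness of the set $D$ only along feasible measures.

### 4.2. *Adding quadratic forms.*

We use the following case of Theorem 1.7 of Kurtz and Stockbridge (2001). It extends Theorem 2.1 of Bhatt and Borkar (1996) to unbounded generators.

*Let $A$ map a point-separating algebra of bounded continuous functions into $C(H\times U)$, with $A1=0$. Suppose each $Af/\psi$ is bounded and the pairs $(f,Af/\psi)$ form a separable set in the uniform norm. Suppose also that, for every constant control and initial point, the martingale problem for $A/\psi$ has a continuous solution. Let $\mu=\mu_1(dx)v(x,du)$ be a probability measure with $\int\psi\,d\mu<\infty$ and $\int Af\,d\mu=0$ for all $f$. Then the relaxed martingale problem for $A$ has a stationary solution with marginal $\mu_1$ and control $v(X)$.*

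The hypotheses on $A$ hold on $\mathscr C$, the last one by a time change of (1.1). By martingale representation [Da Prato and Zabczyk (1992), Theorem 8.2], the resulting process has a version solving (1.2) on an enlarged space. So every such $\mu$ belongs to $\Gamma$.

THEOREM 4.1. *Assume Condition 3 and $\inf_uk(x,u)/\|x\|^2\to\infty$ as $\|x\|\to\infty$. Then $\beta$ is the supremum of the numbers $c$ for which*
$$A(f-w)+k\ge c\quad\text{on }\mathscr D(L)\times U \tag{4.1}$$
*for some $f\in\mathscr C$ and some bounded nonnegative quadratic form $w$.*

PROOF. Call the supremum $\beta'$. Suppose (4.1) holds, and take a stationary solution of finite cost with occupation measure $\mu$. It has finite second moments. Apply Lemma 2.1 to $w-f$ with $h=k-c$. By (1.3) the stochastic integral has conditional mean zero given $X(0)$, and the other terms are integrable. Hence $c\le\int k\,d\mu$, and so $\beta'\le\beta$.

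For the converse, assume $\beta'<\infty$. Let $\{f_i\}$ be dense in $\mathscr C$ for the norm $\sup|f|+\sup|Af/\psi|$. Fix $j$, and consider the convex set of vectors
$$\Big(\big(\textstyle\int Af_i\,d\nu\big)_{i\le j},\ \big(-\int Aw_n\,d\nu\big)_{n\le j},\ \int k\,d\nu\Big),$$
where $\nu$ is a finitely supported probability measure on $\mathscr D(L)\times U$. We claim that it has distance zero from $\{0\}^j\times(-\infty,0]^j\times(-\infty,\beta']$.

Otherwise, strict separation gives $f\in\mathscr C$, a nonnegative combination $w$ of the $w_n$, and numbers $\kappa\ge0$, $\delta>0$ with
$$A(f-w)+\kappa k\ge\kappa\beta'+\delta.$$
Since $k\ge0$, we may increase $\kappa$ slightly at the price of halving $\delta$. Division by $\kappa$ then contradicts the definition of $\beta'$.

By the claim and Lemma 2.4(a), there are probability measures $\nu_j$ such that, for $i,n\le j$,
$$\Big|\int Af_i\,d\nu_j\Big|\le\frac1j,\qquad\int h_n\,d\nu_j\le\frac1j,\qquad\int k\,d\nu_j\le\beta'+\frac1j.$$
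The last bound makes $\|x\|^2$ uniformly integrable. So $\{\nu_j\}$ is tight by Lemma 2.4(b). A limit point $\mu$ satisfies $\int k\,d\mu\le\beta'$ and $\int Af\,d\mu=0$ for all $f\in\mathscr C$. Thus $\mu\in\Gamma$ and $\beta\le\beta'$. □

## 5. Sharpness of the threshold.

### 5.1. *The mechanism.*

We shall arrange infinitely many modes so that mode $n$ is unstable whenever the total energy of the modes $m\ge n$ is at most $1$. In a stationary solution this event has probability close to one for large $n$. The next lemma shows that a noisy stationary mode cannot be unstable that often. Its bound does not depend on the noise level $q$.

LEMMA 5.1. *Let $c,q>0$ and $K\ge0$ be constants. Let $r\ge0$ be an Itô process such that $r(0)$ and $r(1)$ have the same law and*
$$dr=(\alpha r+q)\,dt+dM,\qquad \alpha_t\ge-K,\qquad d\langle M\rangle\le(4qr+cr^2)\,dt.$$
*Then $\mathbb E\int_0^1I_{\{\alpha_t<2c\}}\,dt\ge c/(2K+4c)$.*

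PROOF. Put $\delta=2q/c$, $y=r/(\delta+r)$ and $V=\log(\delta+r)$. The martingale part of $V$ has bounded quadratic variation on $[0,1]$. The drift of $V$ is at least
$$\alpha y+\frac c2(1-y)(1-2y)-\frac c2y^2\ \ge\ \frac c2+(\alpha-2c)y\ \ge\ \frac c2-(K+2c)I_{\{\alpha<2c\}}.$$
So $V(1)-V(0)$ has an integrable negative part. The variables $V(1)\wedge N-V(0)\wedge N$ have mean zero and are bounded below by $-(V(1)-V(0))^-$. Fatou's lemma gives $\mathbb E[V(1)-V(0)]\le0$, and the claim follows. □

For a point $\xi=(\xi_n)$ of a Hilbert direct sum, write $\rho_n=\sum_{m\ge n}\|\xi_m\|^2$.

LEMMA 5.2. *For each $\eta>0$ there is a smooth $g:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$, such that the map $\Phi(\xi)=(g(\rho_n)\xi_n)_n$ is bounded, $C^\infty$ and $(1+\eta)$-Lipschitz.*

PROOF. Take $K$ large and $g$ vanishing beyond $K$, with $|g'(\rho)|\le2/(\rho\log K)$. Then $\|\Phi\|^2\le K$. The map $\xi\mapsto(g(\rho_n))_n$ is smooth into $\ell^\infty$, so $\Phi$ is smooth. Its derivative is a diagonal contraction plus an operator whose squared norm is at most
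$$\sum_n4g'(\rho_n)^2\rho_n\|\xi_n\|^2\le\frac{16}{\log^2K}\sum_{1\le\rho_n\le K}\frac{\rho_n-\rho_{n+1}}{\rho_n}\le\frac{16(1+\log K)}{\log^2K}.$$
In the last sum, the final term was bounded by $1$ and the others by $\log(\rho_n/\rho_{n+1})$. □

### 5.2. *Additive noise.*

The modes are created by a linear perturbation of norm less than $\gamma$.

LEMMA 5.3. *Let $\gamma<\infty$. For every sufficiently small $\varepsilon>0$ there exist:*

- *a bounded operator $\Delta$, with $\|\Delta\|<\gamma$, such that $-L+\Delta$ generates an exponentially stable semigroup;*
- *a real-linear map $\Xi=(\xi_n):H\to\ell^2(\mathbb C)$ with a right inverse $J$, where $\|\Xi\|,\|J\|\le2$;*
- *complex numbers $z_n$ with $|\operatorname{Re}z_n|\le\varepsilon$.*

*The real and imaginary parts of each $\xi_n$ are given by vectors of $\mathscr D(L^*)$, and*
$$\xi_n((-L+\Delta)x)=z_n\xi_n(x),\qquad x\in\mathscr D(L). \tag{5.1}$$

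PROOF. Work in the complexification of $H$, and let $(\cdot,\cdot)$ be the complex *bilinear* extension of the inner product. Write $\mathcal R(z)=(z+L)^{-1}$. Take $\varepsilon$ smaller than the decay rate of $S$, so that $\mathcal R$ is bounded and analytic on a neighbourhood of $\{\operatorname{Re}z\ge-\varepsilon\}$.

*Step 1. Approximate eigenvectors.* By the definition of $\gamma$, there are real $\omega_n$ and unit vectors $y_n$ with $P_ny_n=0$ and $\liminf\|\mathcal R(i\omega_n)y_n\|\ge1/\gamma$. Expanding in a power series, the mean of $\|\mathcal R(z)y_n\|^2$ over the circle $|z-i\omega_n|=\varepsilon$ is at least
$$\|\mathcal R(i\omega_n)y_n\|^2+\varepsilon^2\|\mathcal R(i\omega_n)^2y_n\|^2.$$
A generator $B$ of a contraction semigroup satisfies $\|Bv\|^2\le4\|v\|\,\|B^2v\|$ [Pazy (1983), Lemma 1.2.8]. Hence $\|\mathcal R(i\omega_n)^2y_n\|\ge\|\mathcal R(i\omega_n)y_n\|^2/4$. So there are $\gamma'<\gamma$ and points $z_n$ on these circles with $\|\mathcal R(z_n)y_n\|\ge1/\gamma'$ for large $n$.

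Put $x_n=\mathcal R(z_n)y_n/\|\mathcal R(z_n)y_n\|$ and $v_n=(z_n+L^*)^{-1}\bar x_n$. Since $(y_n,v_n)=\|\mathcal R(z_n)y_n\|$, we have $\|v_n\|\ge1/\gamma'$. Setting $p_n=v_n/\|v_n\|$ and $p_n'=\bar x_n/\|v_n\|$, we obtain
$$(z_n+L^*)p_n=p_n',\qquad\|p_n\|\to1,\qquad\limsup\|p_n'\|\le\gamma'. \tag{5.2}$$
For fixed $v$, the vectors $\mathcal R(z)v$ and $(z+L^*)^{-1}v$ tend to zero as $z\to\infty$ in the strip $|\operatorname{Re}z|\le\varepsilon$. They therefore range over relatively compact sets. As $y_n\to0$ weakly, so do $x_n$, $p_n$ and $p_n'$.

*Step 2. We may assume that $(p_n,p_n)\to0$ and $(p_n',p_n')\to0$.* This is what will allow $\Delta$ to be real.

Suppose first that $|z_n|\to\infty$. Let $B$ be $L$ or $L^*$. Applying $\langle B\cdot,\cdot\rangle\ge0$ to $\operatorname{Re}(e^{it}v)$ for all $t$ gives $|(Bv,v)|\le\operatorname{Re}\langle Bv,v\rangle$. If $\|v\|=1$ and $\|(z_n+B)v\|\le\gamma$, it follows that
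$$|z_n|\,|(v,v)|\le2\gamma+\varepsilon.$$
Apply this to $v=p_n$ with $B=L^*$, and to $v=x_n$ with $B=L$.

Otherwise, pass to a subsequence with $z_n\to z$. Replace $z_n$ by $z$, which changes $p_n'$ by $o(1)$. By weak convergence we may pass to a further subsequence along which $(p_n,p_n)$ and $(p_n',p_n')$ converge, while the inner and bilinear products of consecutive terms tend to zero. Replace $p_n$ by $(p_{2n}+ip_{2n+1})/\sqrt2$, and do the same for $p_n'$. The new sequences are weakly null, satisfy (5.2) and have the required property.

*Step 3. Construction of $\Delta$.* By Step 2, the pair $\sqrt2\operatorname{Re}p_n,\sqrt2\operatorname{Im}p_n$ is asymptotically orthonormal. The corresponding pair for $p_n'$ has Gram matrix at most $(\gamma'^2+o(1))I$. Let $V,V':\ell^2(\mathbb R^2)\to H$ send the standard basis to these two families of pairs.

Fix $\gamma''\in(\gamma',\gamma)$ and a finite rank $P$ with $\sup_\omega\|\mathcal R(i\omega)(I-P)\|\le1/\gamma''$. Both families are weakly null. So for any $\eta>0$, passing to a sufficiently sparse subsequence gives
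$$\|V^*V-I\|\le\eta,\qquad\|V'\|\le\gamma'+\eta,\qquad\|PV\|\le\eta.$$
Identify $\mathbb R^2$ with $\mathbb C$ and put
$$\Xi=V^*,\qquad J=V(V^*V)^{-1},\qquad\Delta=JV'^*.$$
Then $\xi_n(x)=\sqrt2\,(x,p_n)$ and $\xi_n(\Delta x)=\sqrt2\,(x,p_n')$, so (5.2) gives (5.1). For small $\eta$ we have $\|\Xi\|,\|J\|\le2$, $\|\Delta\|<\gamma''$ and
$$\sup_\omega\|\mathcal R(i\omega)\Delta\|\le\|\Delta\|/\gamma''+\sup_\omega\|\mathcal R(i\omega)\|\,\|P\Delta\|<1.$$
By the maximum principle for bounded analytic functions, this bound holds on all of $\{\operatorname{Re}z\ge0\}$. Hence $(z+L-\Delta)^{-1}=(I-\mathcal R(z)\Delta)^{-1}\mathcal R(z)$ is bounded there. In a Hilbert space this implies exponential stability, by the Gearhart–Prüss theorem [Engel and Nagel (2000), Theorem V.1.11]. □

THEOREM 5.1. *Let $\gamma(L)<\ell<\infty$. There are a bounded operator $\Delta$ and a bounded $C^\infty$ map $N:H\to H$, with $\|\Delta\|+\operatorname{Lip}N<\ell$, such that the following holds for every injective trace class covariance $Q$. For the equation*
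$$dX=[-LX+\Delta X+uN(X)]\,dt+Q^{1/2}dW,\qquad u\in U=[0,1]:$$

(i) *Condition 2 holds. There is $C_1$ such that $\limsup_t\mathbb E\|X(t)\|^4\le C_1$ for every control and every deterministic initial state.*

(ii) *$\Gamma$ is nonempty, and $\int(1-u)\,d\mu\ge1/16$ for all $\mu\in\Gamma$. In particular, the equation with $u\equiv1$ has no invariant probability measure.*

(iii) *For $\eta>0$, the cost $k=1-u+\eta\|x\|^4$ satisfies Condition 1, and $\beta_*\le C_1\eta$, whereas $1/16\le\beta<\infty$.*

PROOF. Apply Lemma 5.3 with $\gamma+32\varepsilon<\ell$. Take a $2$-Lipschitz $\Phi$ from Lemma 5.2 and put $N(x)=4\varepsilon J\Phi(\Xi x)$. Then $\operatorname{Lip}N\le32\varepsilon$.

Let $S_\Delta$ be the semigroup generated by $-L+\Delta$. The function
$$w(x)=\|x\|^2+(2\|\Delta\|+2)\int_0^\infty\|S_\Delta(t)x\|^2dt$$
satisfies $Aw\le C-\|x\|^2$, because $N$ is bounded. Also $X(t)$ is the sum of $S_\Delta(t)X(0)$, a uniformly bounded term and a Gaussian term with uniformly bounded second moment. This proves (i).

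The control $u\equiv0$ has a stationary Gaussian solution, so $\Gamma\ne\emptyset$. Now take any stationary solution and put $\bar u_t=\int u\,\pi_t(du)$. By (5.1), $\xi_n=\xi_n(X)$ satisfies
$$d\xi_n=[z_n+4\varepsilon\bar u\,g(\rho_n)]\,\xi_n\,dt+dB_n.$$
Here $B_n$ is a planar Brownian motion whose covariance has trace $q_n>0$, since $Q$ is injective. Lemma 5.1 applies to $r=|\xi_n|^2$ with
$$q=q_n,\qquad\alpha=2\operatorname{Re}z_n+8\varepsilon\bar u\,g(\rho_n),\qquad K=2\varepsilon,\qquad c=\varepsilon.$$
If $\bar u\ge1/2$ and $\rho_n\le1$, then $\alpha\ge2\varepsilon$. Therefore
$$\mathbb E\int_0^1I_{\{\bar u_t<1/2\}}\,dt+\mathbb P(\rho_n(0)>1)\ge\frac18.$$
Since $\Xi X(0)\in\ell^2$, the second term tends to zero as $n\to\infty$. This proves (ii).

For (iii), use $u\equiv1$ to bound $\beta_*$, and use (ii) and $u\equiv0$ to bound $\beta$. □

Lemma 2.1, applied with $u\equiv1$, shows that every $c$ in (4.1) is at most $C_1\eta$ in this example. So the conclusion of Theorem 4.1 also fails above the threshold. Observe that the origin is an equilibrium when $Q=0$. Unlike in the example of Vrkoč (1993), it is the noise that destroys stationarity.

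COROLLARY 5.1. *Let $S$ be an exponentially stable contraction semigroup and let $Q$ be an injective trace class covariance. The following are equivalent.*

(a) *For every Lipschitz $F:H\to H$, if $dX=[-LX+F(X)]\,dt+Q^{1/2}dW$ has a solution that is bounded in probability, then it has an invariant probability measure.*

(b) *$\gamma(L)=\infty$.*

(c) *$S(t)$ is compact for all $t>0$.*

PROOF. Theorem 5.1 shows that (a) implies (b). Under (b), $L^{-1}$ is a norm limit of finite rank operators. Also $\|\mathcal R(i\omega)\|\to0$ as $|\omega|\to\infty$, because $\|\mathcal R(i\omega)P\|\to0$ for each finite rank $P$. In a Hilbert space this decay makes $S$ norm continuous for $t>0$, and a compact resolvent then gives (c) [Engel and Nagel (2000), Theorems II.4.20 and II.4.29]. That (c) implies (a) is the theorem of Da Prato, Gątarek and Zabczyk (1992), and also follows from Corollary 3.1. □

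### 5.3. *Multiplicative noise.*

THEOREM 5.2. *Let $L$ be self-adjoint, with the bottom $\lambda$ of its essential spectrum finite. Let $\ell,s\ge0$ satisfy $2\ell+s^2>2\lambda$. There are a bounded $\ell$-Lipschitz $F:H\to H$ and a bounded $s$-Lipschitz $\sigma_1$, with Hilbert–Schmidt values, such that the following holds for every injective trace class covariance $Q$. The equation*
$$dX=[-LX+F(X)]\,dt+Q^{1/2}dW+\sigma_1(X)\,dW',$$
*with $W$ and $W'$ independent, satisfies Condition 2 and has no invariant probability measure.*

PROOF. Put $\ell'=\ell/(1+\eta)$ and $s'=s/(1+\eta)$, with $\eta>0$ so small that
$$2c:=2\ell'+s'^2-2(\lambda+\eta)>0.$$
Choose a positive integer $d\ge4s'^2/c$. The spectral subspace of $[0,\lambda+\eta]$ is infinite-dimensional. By the spectral theorem it contains mutually orthogonal reducing subspaces $H_1,H_2,\dots$, each of dimension at least $d$.

Let $\xi_n$ be the component of $x$ in $H_n$, and let $E_n$ project onto a $d$-dimensional subspace of $H_n$. With $\Phi=(\Phi_n)$ from Lemma 5.2, put
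$$F(x)=\ell'\,\Phi(\xi),\qquad\sigma_1(x)=s'd^{-1/2}\sum_n\|\Phi_n(\xi)\|\,E_n.$$
These maps are bounded and have the required Lipschitz constants. Since $L$ is bounded below by a positive constant, Condition 2 holds with $w=\|x\|^2$.

Suppose there is a stationary solution, and let $r=\|\xi_n\|^2$. Let $q>0$ be the trace of the compression of $Q$ to $H_n$. Itô's formula gives $dr=(\alpha r+q)\,dt+dM$, with
$$\alpha\ge-2(\lambda+\eta)+2\ell'g(\rho_n)+s'^2g(\rho_n)^2,\qquad d\langle M\rangle\le(4qr+4s'^2r^2/d)\,dt.$$
Thus $\alpha\ge-2(\lambda+\eta)$ always, and $\alpha\ge2c$ when $\rho_n\le1$. By Lemma 5.1, $\mathbb P(\rho_n>1)$ is bounded below by a positive constant independent of $n$. This contradicts $\rho_n\to0$. □

With $s=0$, this shows that discreteness of the spectrum cannot be dropped from Example 3 of Bhatt and Borkar (1996), even for bounded smooth $F$. With $L=\lambda I$, it shows that their Conditions 4 and 5 together do not ensure a stationary solution in their Example 2.

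## 6. Open problems.

1. Determine for which $L$ the conclusion of Theorem 3.1 persists for additive noise when $\ell=\gamma(L)$.
2. Find the exact threshold for multiplicative noise when $L$ is not self-adjoint. Condition 3 is sufficient there, but we have not shown that it is sharp.
3. Decide whether the drift $\Delta x+uN(x)$ in Theorem 5.1 can be replaced by a bounded one for every $L$.
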